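# Meta-Alignment of LLMs via Random Reward Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware meta-alignment (IAMA) trains one language model so that best-of-$N$ (BoN) selection performs well for each of $m$ rewards. Its objective is non-linear, and ordinary RLHF on a weighted sum of the rewards can be far from optimal. We ask whether ordinary RLHF suffices once the weights are redrawn for every sample. For every prompt, we construct a distribution of weights whose policy is within $m\log(2e)$ nats of the IAMA optimum. The bound is uniform in $N$, the KL coefficient, the reward scale and the reference model, and its order in $m$ is tight. For two rewards and no KL penalty, a logistic law for the log-ratio of the weights is exactly optimal on every problem, and no other law for the ratio is. It stays nearly optimal under a KL penalty when the rewards conflict. With three or more rewards, exact optimality requires a distribution that depends on the prompt, and ignoring the prompt costs a factor $\Theta(\sqrt{m/\log m})$ in the worst case.

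## 1 Introduction

A deployed language model serves users whose criteria disagree. Takakura et al. (2026) address this with IAMA: a single model generates $N$ responses, each reward picks its favorite, and training maximizes the aggregate value of these picks. Since this value is non-linear in the policy, they optimize it with a new algorithm, non-linear GRPO.

Their case for non-linear training starts from an example. With responses $y\in[0,1]$ and rewards $1-y^2$ and $1-(1-y)^2$, optimizing the average reward always returns $y=1/2$. The IAMA optimum instead has distribution function

$$
\frac{y^\alpha}{y^\alpha+(1-y)^\alpha},\qquad \alpha=\frac1{N-1}. \tag{1}
$$

In this example, the response $y$ is also the best response to the reward weights $(1-y,y)$. So (1) can be read as a distribution of *weights*, and in that reading it no longer refers to quadratic rewards. This suggests a question: *Is the meta-aligned model a lottery over ordinary RLHF models, and can the lottery be chosen without looking at the problem?*

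We answer both parts.

- **A good lottery always exists.** A lottery given by entropic optimal transport loses at most $\beta m\log(2e)$, where $\beta$ is the KL coefficient. On some problems every lottery loses order $\beta m$ (Section 3).
- **For two rewards, one lottery is universal.** At $\beta=0$, weights proportional to $((1-V)^{N-1},V^{N-1})$ with $V$ uniform solve every equally weighted two-reward problem exactly. For conflicting rewards we also bound the loss at $\beta>0$, independently of $N$ (Section 4).
- **Universality ends at three rewards.** At $\beta=0$, we determine the worst-case efficiency of prompt-independent lotteries for all $m$ and $N$, up to absolute constants (Section 5).

### 1.1 Other Related Work

**Inference-aware Alignment.** Balashankar et al. (2025) handle one reward by transforming it non-linearly. GX-Chen et al. (2026) study the unregularized multi-reward BoN objective and solve it for one-hot rewards. That solution and (1) are the only closed forms we know for this objective. Theorem 4.1 gives one for every pair of rewards. Cai and Zheng (2026) study a win-rate version of the problem, and Mahajan et al. (2026) train a separate policy for each sample.

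**Steerable Models.** Several methods approximate a whole family of RLHF policies whose weights are set at inference time (Ramé et al., 2023; Liu et al., 2024; Shi et al., 2024; Wang et al., 2024). Bahlous-Boldi et al. (2026) score sets of responses with Dirichlet weights, and use a steerable model with Dirichlet inputs as a baseline. Our results say which weights an ideal steerable model should be given, and how well it can then do.

**Optimization with Given Marginals.** Our starting point is the classical coupling formula for spectral risk measures (see Ennaji et al., 2022, Lemma 12). The unregularized identity (3) below is an instance of the duality for linear optimization with given marginals (Natarajan et al., 2009; Chen et al., 2022), and we do not claim it. The proof of Theorem 4.1(a) combines it with the known submodularity of planar support functions (see Marinacci and Montrucchio, 2008). Agrawal et al. (2012) use a partition example to show that independence can lose roughly $\sqrt m$ in such problems. We randomize that example and add decoy responses, so that it defeats every lottery in terms of its actual BoN value.

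## 2 Problem Settings

The response set $\mathcal Y$ is finite, the reference policy $\pi_{\rm ref}$ has full support, and $r=(r_1,\dots,r_m)$ takes values in $[0,r_{\max}]^m$. We suppress the prompt in the notation. When there are several prompts, all objectives are averaged over them. Logarithms are natural.

**Meta-Alignment.** Let $C_i[\pi]$ and $Q_i[\pi]$ be the distribution and quantile functions of $r_i(Y)$ for $Y\sim\pi$. A BoN-type selection rule is given by a continuous nondecreasing probability density $f_i$ on $[0,1]$ that is positive on $(0,1]$. With $F_i(v)=\int_0^v f_i$, its value is

$$
R_i[\pi]=\int_0^1 f_i(v)\,Q_i[\pi](v)\,dv=\int_0^{r_{\max}}\big(1-F_i(C_i[\pi](t))\big)\,dt. \tag{2}
$$

For $f_i(v)=Nv^{N-1}$, this is the expected maximum of $r_i$ over $N$ independent samples, even when rewards tie. Given $w\in\mathbb R_+^m\setminus\{0\}$ and $\beta\ge0$, the IAMA objective is

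$$
\mathcal R[\pi]=R[\pi]-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}],\qquad R[\pi]=\sum_i w_iR_i[\pi].
$$

We write $\mathcal R^*$ for its maximum and $\pi^*$ for a maximizer.

**Linear Alignment.** For $\lambda\in\mathbb R_+^m\setminus\{0\}$, ordinary RLHF maximizes

$$
\ell_\lambda[\pi]=\mathbb E_\pi\langle\lambda,r\rangle-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}].
$$

Let $\Lambda(\lambda)$ be the maximum, which is convex in $\lambda$, and let $\pi_\lambda$ be the maximizer. For $\beta>0$,

$$
\Lambda(\lambda)=\beta\log\mathbb E_{\pi_{\rm ref}}e^{\langle\lambda,r\rangle/\beta},\qquad \pi_\lambda=\pi_{\rm ref}\,e^{(\langle\lambda,r\rangle-\Lambda(\lambda))/\beta}.
$$

For $\beta=0$, we have $\Lambda(\lambda)=\max_y\langle\lambda,r(y)\rangle$, and we let $\pi_\lambda$ be $\pi_{\rm ref}$ conditioned on the maximizers.

## 3 Proposed Framework: Lotteries over Linear Policies

**Definition 3.1.** A *lottery* is a distribution $\gamma$ on $\mathbb R_+^m\setminus\{0\}$. Its policy is $\pi_\gamma=\mathbb E_{\lambda\sim\gamma}\pi_\lambda$, so each response uses a fresh $\lambda$. A lottery is *prompt-independent* if the same $\gamma$ is used on all prompts.

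The lotteries we construct come from *copulas*, that is, laws on $[0,1]^m$ with uniform marginals. We draw $U$ from a copula and use the weights $\lambda(U)$, where

$$
\lambda(u)=\big(w_1f_1(u_1),\dots,w_mf_m(u_m)\big).
$$

At $\beta=0$, the duality mentioned in Section 1.1 gives

$$
\mathcal R^*=\max_{\text{copulas}}\mathbb E\,\Lambda(\lambda(U)), \tag{3}
$$

and any maximizing copula yields an optimal policy. Appendix A includes the short derivation.

This argument breaks down at $\beta>0$. The KL cost of a mixture is smaller than the average KL cost of its components. The difference is the mutual information between weights and response, which has no bound in terms of $m$ alone. Our first theorem shows that the right copula nevertheless loses only a constant number of nats per reward.

**Theorem 3.2.** *Let $\beta>0$. There are positive continuous functions $a_1,\dots,a_m$ on $[0,1]$ such that*

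$$
c(u)=e^{\Lambda(\lambda(u))/\beta}\prod_i a_i(u_i)
$$

*is a copula density. The policy $\bar\pi=\int\pi_{\lambda(u)}\,c(u)\,du$ satisfies*

$$
\mathcal R^*-\mathcal R[\bar\pi]\le\beta m\log(2e),\qquad 
\mathrm{KL}[\pi^*\mid\bar\pi]+\mathrm{KL}[\bar\pi\mid\pi^*]\le m\log(2e).
$$

The proof is in Appendix B.1. The density $c$ is the entropic transport plan for (3), with regularization strength equal to $\beta$. At this strength, the $m$ weights are independent given the response, and the loss splits into $m$ one-dimensional terms.

The theorem has content even for one reward, where $c\equiv1$. With $w_1=1$, it says that ordinary RLHF with the random KL coefficient $\beta/(NV^{N-1})$, for uniform $V$, is within $1.7$ nats of the optimal BoN-aware policy.

The dependence on $\beta m$ cannot be improved.

**Proposition 3.3.** *For each $N\ge2$ there is $\delta_N>0$ with the following property. For all $m$ and $\beta>0$, there is a BoN problem on which every lottery satisfies*

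$$
\mathcal R^*-\mathcal R[\pi_\gamma]\ge\beta\,\mathrm{KL}[\pi_\gamma\mid\pi^*]\ge\delta_N\,\beta m .
$$

The proof is in Appendix B.2.

## 4 Proposed Method: A Universal Lottery for Two Rewards

The copula in Theorem 3.2 depends on $\Lambda$, and hence on the prompt. For $m=2$, consider instead the prompt-independent choice

$$
\lambda^\circ(v)=\big(w_1f_1(1-v),\,w_2f_2(v)\big),\qquad \pi^\circ=\int_0^1\pi_{\lambda^\circ(v)}\,dv .
$$

For BoN with $w_1,w_2>0$ and uniform $V$, the log-ratio of the weights is logistic:

$$
\log\frac{\lambda^\circ_2(V)}{\lambda^\circ_1(V)}=\log\frac{w_2}{w_1}+(N-1)\log\frac V{1-V}.
$$

> **Algorithm 1: Meta-alignment by random weights**
> 1. Train a model $\tilde\pi_v$, conditioned on $v\in[0,1]$, on the linear objective $\ell_{\lambda^\circ(v)}$.
> 2. To generate a response, draw $V$ uniformly and sample from $\tilde\pi_V$.

**Theorem 4.1.** *Let $m=2$.*

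*(a) If $\beta=0$, then $\mathcal R[\pi^\circ]=\mathcal R^*$ for every pair of rewards.*

*(b) If $\beta>0$ and $(r_1(y)-r_1(y'))(r_2(y)-r_2(y'))\le0$ for all $y,y'$, then*

$$\mathcal R^*-\mathcal R[\pi^\circ]\le\beta\log(2e).$$

*(c) If $\beta>0$ and $\mathrm{Cov}_{\pi_\lambda}(r_1,r_2)\le0$ for all $\lambda$, then*

$$
\mathcal R^*-\mathcal R[\pi^\circ]\le\beta\sum_{i=1}^2\Big(\frac54+\log\Big(1+\frac{w_ir_{\max}}\beta\Big)\Big).
$$

*In (a) and (c), if the policies $\tilde\pi_v$ are on average $\varepsilon$-suboptimal for their linear objectives, then Algorithm 1 satisfies the same bound with $\varepsilon$ added.*

The proof is in Appendix C.1. The condition in (c) says that raising the weight of one reward never raises the mean of the other.

None of these bounds involves $N$ or $|\mathcal Y|$. For comparison, the guarantee of Takakura et al. for non-linear GRPO with $M$ rollouts contains a term of order $N^4r_{\max}^2/(\beta M)$, caused by estimating the reward distribution. Algorithm 1 needs no such estimate.

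At $\beta=0$, only the direction $\theta=\lambda_2/(\lambda_1+\lambda_2)$ of the weights matters. Let $\theta^\circ$ be the direction of $\lambda^\circ(V)$.

**Proposition 4.2.** *Consider BoN with $N\ge2$, $w_1,w_2>0$ and $\beta=0$. A prompt-independent lottery is optimal on every two-reward problem if and only if $\theta$ has the law of $\theta^\circ$.*

The proof is in Appendix C.2.

### 4.1 Comparison with Fixed Weights

In the example from the introduction, take $w=(\frac12,\frac12)$. Any fixed weights give a deterministic response, with value at most $3/4$. The optimum is at least $1-2^{-N}$, as the uniform policy on $\{0,1\}$ shows.

The universal lottery outputs $y=\theta^\circ=V^{N-1}/(V^{N-1}+(1-V)^{N-1})$, whose distribution function is exactly (1). So the formula that Takakura et al. derived for one pair of rewards is the optimal law of the weights for all pairs.

**Remark 4.3.** Some conflict assumption is needed when $\beta>0$. Take $\mathcal Y=\{0,1\}$, $r_1(y)=r_2(y)=y$, $N=2$, $w=(\frac12,\frac12)$ and $\pi_{\rm ref}(1)/\pi_{\rm ref}(0)=e^{-3/(2\beta)}$. As $\beta\to0$, the objective tends uniformly to $p/2-p^2$, where $p=\pi(1)$. Since $\lambda_1^\circ+\lambda_2^\circ=1$, we have $\pi^\circ(1)\to0$, and the gap tends to $1/16$.

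**Remark 4.4.** The minimum and smooth minimum used by Takakura et al. have the form $g(z)=\min_w(\langle w,z\rangle+\psi(w))$, with $w$ in a simplex and $\psi$ continuous and convex. Lottery policies form a convex set, and each $R_i$ is concave. For finitely many prompts, the minimax theorem therefore lets us exchange the minimum over $w$ with the supremum over lotteries. The value bounds of Theorems 3.2 and 4.1(a,b) do not depend on $w$, so they hold for this supremum under both aggregators.

## 5 Analysis of Prompt-Independent Lotteries

In this section $\beta=0$ and every reward uses BoN with the same $N$. We set $w_i=1$, since positive weights can be absorbed into the rewards. Define

$$
\mathrm{eff}(m,N)=\inf_{\text{problems}}\ \sup_{\gamma\text{ prompt-independent}}\ \frac{\mathcal R[\pi_\gamma]}{\mathcal R^*}.
$$

A problem consists of a prompt distribution, a finite response set and bounded nonnegative rewards with $\mathcal R^*>0$. The lottery may be tuned to the problem, and it need not come from a copula.

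**Theorem 5.1.** *$\mathrm{eff}(m,N)=1$ if and only if $m\le2$ or $N=1$.*

**Theorem 5.2.** *For $2\le N\le m$, let*

$$
\Psi(m,N)=\frac1N+\frac{N\log N}{m\log\big(e+N^2(\log N)/m\big)} .
$$

*Then*

$$\Psi/66\le\mathrm{eff}(m,N)\le150\,\Psi .$$

*The lower bound is achieved on every problem by the weights $\lambda_i=NU_i^{N-1}$ with independent uniform $U_i$. For $N>m$, we have $\mathrm{eff}(m,N)\ge1-e^{-N/m}$. Consequently,*

$$
\inf_N\ \mathrm{eff}(m,N)=\Theta\Big(\sqrt{\frac{\log m}{m}}\Big).
$$

The proofs are in Appendices D.1 and D.2. In the worst case, tuning a prompt-independent lottery improves the guarantee of independent weights by only a constant factor. By (3), tuning it separately for each prompt removes the loss entirely.

## 6 Conclusion

Up to $m\log(2e)$ nats, a model meta-aligned for BoN-type selection is an ordinary RLHF model with random weights. The selection rule fixes the law of each weight, so only their dependence has to be learned. For two rewards without a KL penalty, and approximately for two conflicting rewards with one, that dependence is known in advance. For three or more it depends on the prompt.

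These results concern the space of policies. We report no experiments, and we do not address how accurately a network can represent the family $\pi_\lambda$.

## References

- Agrawal, Ding, Saberi, Ye (2012). Price of correlations in stochastic optimization. *Operations Research* 60(1).
- Bahlous-Boldi et al. (2026). Vector policy optimization: Training for diversity improves test-time search. arXiv:2605.22817.
- Balashankar et al. (2025). InfAlign: Inference-aware language model alignment. *ICML*.
- Cai, Zheng (2026). Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777.
- Carlier, Laborde (2020). A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52.
- Chen, Ma, Natarajan, Simchi-Levi, Yan (2022). Distributionally robust linear and discrete optimization with marginals. *Operations Research*.
- Ennaji, Mérigot, Nenna, Pass (2022). Robust risk management via multi-marginal optimal transport. arXiv:2211.07694.
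- GX-Chen et al. (2026). Using reward uncertainty to induce diverse behaviour in reinforcement learning. arXiv:2606.03962.
- Liu et al. (2024). Decoding-time realignment of language models. *ICML*.
- Mahajan, Zhang, Pacchiano (2026). Learning stratified policies for inference-time objectives. arXiv:2611.23154.
- Marinacci, Montrucchio (2008). On concavity and supermodularity. *J. Math. Anal. Appl.* 344.
- Natarajan, Song, Teo (2009). Persistency model and its applications in choice modeling. *Management Science* 55.
- Ramé et al. (2023). Rewarded soups. *NeurIPS*.
- Shi et al. (2024). Decoding-time language model alignment with multiple objectives. *NeurIPS*.
- Shtarkov (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.
- Takakura, Wachi, Higuchi, Miyaguchi, Suzuki (2026). Inference-aware meta-alignment of LLMs via non-linear GRPO. arXiv:2602.01603.
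- Tchen (1980). Inequalities for distributions with given marginals. *Annals of Probability* 8.
- Wang et al. (2024). Conditional language policy: A general framework for steerable multi-objective finetuning. *Findings of EMNLP*.

## A Auxiliary Lemmas

**Lemma A.1.**

*(i) We have $R[\pi]=\max\mathbb E\langle\lambda(U),r(Y)\rangle$, where the maximum is over joint laws with $Y\sim\pi$ and each $U_i$ uniform. It is attained whenever $r_i(Y)=Q_i[\pi](U_i)$ almost surely for all $i$.*

*(ii) If $U$ follows a copula and $(\tilde\pi_u)$ is a measurable family of policies, then $\mathcal R[\mathbb E\tilde\pi_U]\ge\mathbb E\,\ell_{\lambda(U)}[\tilde\pi_U]$.*

*Proof.* The Hardy–Littlewood rearrangement inequality gives $\mathbb E[f_i(U_i)r_i(Y)]\le\int f_iQ_i[\pi]$, with equality in the stated case. To realize that case for all $i$ at once, draw $Y$, and then draw each $U_i$ uniformly from the interval over which $C_i[\pi]$ jumps at $r_i(Y)$. This proves (i). For (ii), apply (i) with $Y\sim\tilde\pi_U$ given $U$, and use convexity of KL. ∎

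At $\beta=0$, part (i) gives a copula with $\mathcal R^*\le\mathbb E\Lambda(\lambda(U))$. Part (ii) gives $\mathbb E\Lambda(\lambda(U))\le\mathcal R[\mathbb E\pi_{\lambda(U)}]$ for every copula. Together they prove (3).

**Lemma A.2.** *Let $\beta>0$ and $dR[\pi](y)=-\sum_iw_i\int_{r_i(y)}^{r_{\max}}f_i(C_i[\pi](t))\,dt$. A policy $\pi^*$ is optimal if and only if $\pi^*\propto\pi_{\rm ref}\,e^{dR[\pi^*]/\beta}$. In that case, $\mathcal R^*-\mathcal R[\pi]\ge\beta\,\mathrm{KL}[\pi\mid\pi^*]$ for all $\pi$.*

*Proof.* By (2), $R$ is concave and continuously differentiable, with gradient $dR$ (compare Takakura et al., 2026). The KL term forces a maximizer to have full support, so the stated relation is the first-order condition. Under it,

$$
\begin{aligned}
R[\pi]-R[\pi^*]&\le\beta\Big\langle\log\frac{\pi^*}{\pi_{\rm ref}},\pi-\pi^*\Big\rangle\\
&=\beta\big(\mathrm{KL}[\pi\mid\pi_{\rm ref}]-\mathrm{KL}[\pi^*\mid\pi_{\rm ref}]-\mathrm{KL}[\pi\mid\pi^*]\big).
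\end{aligned}
$$

Rearranging gives the inequality, and hence sufficiency. ∎

The next lemma controls the maximum-likelihood envelope familiar from universal coding (Shtarkov, 1987). Its proof uses the classical comparison of a likelihood ratio with a tail probability.

**Lemma A.3.** *Let $\kappa(\cdot\mid y)$, $y\in\mathcal Y$, be positive continuous probability densities on $[0,1]$ such that the ratio of any two is monotone. Put $\kappa^*(v)=\max_y\kappa(v\mid y)$. Then for every $y$,*

$$
\int_0^1\kappa(v\mid y)\log\frac{\kappa^*(v)}{\kappa(v\mid y)}\,dv\le\log(2e).
$$

*Proof.* Let $K$ be the distribution function of $\kappa(\cdot\mid y)$, and let $q=\kappa(\cdot\mid y')/\kappa(\cdot\mid y)$. If $q$ is nondecreasing, then $1\ge\int_v^1q\,dK\ge q(v)(1-K(v))$. If $q$ is nonincreasing, then similarly $1\ge q(v)K(v)$. Maximizing over $y'$ gives

$$\frac{\kappa^*(v)}{\kappa(v\mid y)}\le\frac1{\min(K(v),1-K(v))}.$$

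After the substitution $p=K(v)$, the integral is at most $-\int_0^1\log\min(p,1-p)\,dp=1+\log2$. ∎

**Lemma A.4** (Tchen, 1980). *Let $\Phi$ be continuous on a compact rectangle in $\mathbb R^2$ and submodular, meaning $\Phi(a\vee b)+\Phi(a\wedge b)\le\Phi(a)+\Phi(b)$. Among laws on the rectangle with marginal quantile functions $q_1,q_2$, the mean of $\Phi$ is maximized by the law of $(q_1(1-V),q_2(V))$, with $V$ uniform.*

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Put $h_i(v,y)=\exp(w_if_i(v)r_i(y)/\beta)$, and choose $B$ with $1\le h_i\le B$ for all $i$. Then

$$c(u)=\sum_y\pi_{\rm ref}(y)\prod_ia_i(u_i)h_i(u_i,y).$$

**Existence.** The conditions on the $a_i$ form a multi-marginal Schrödinger system (see Carlier and Laborde, 2020). We give a direct argument. Let $\mathcal G$ be the set of probability vectors $G$ on $\mathcal Y$ with $G(y)\le BG(y')$ for all $y,y'$. It is nonempty, compact and convex, and its elements are positive. For $(G_1,\dots,G_m)\in\mathcal G^m$, define

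$$
a_i(v)=\Big(\sum_y\pi_{\rm ref}(y)h_i(v,y)\prod_{j\ne i}G_j(y)\Big)^{-1},\qquad A_i(y)=\int_0^1a_i(v)h_i(v,y)\,dv .
$$

Normalizing each $A_i$ defines a continuous map from $\mathcal G^m$ to itself. By Brouwer's theorem it has a fixed point, at which $A_i=t_iG_i$ for constants $t_i>0$. The $i$th marginal of $c$ is then the constant $\prod_{j\ne i}t_j$. Dividing $a_1$ by the total mass of $c$ makes $c$ a copula density.

**Factorization.** With $A_1$ rescaled accordingly, let $\kappa_i(v\mid y)=a_i(v)h_i(v,y)/A_i(y)$. Let $P$ be the joint law of $U\sim c$ and $Y\sim\pi_{\lambda(U)}$. Its density is

$$
\pi_{\rm ref}(y)\prod_ia_i(u_i)h_i(u_i,y)=\bar\pi(y)\prod_i\kappa_i(u_i\mid y).
$$

Taking logarithms gives, for all $u$ and $y$,

$$
\frac{\langle\lambda(u),r(y)\rangle}\beta=\log\frac{\bar\pi(y)}{\pi_{\rm ref}(y)}+\sum_i\log\kappa_i(u_i\mid y)-\sum_i\log a_i(u_i). \tag{4}
$$

The term $-\sum_i\log a_i(u_i)$ has the same mean $b$ under every copula.

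**Comparison.** For any $\pi$, average (4) under a maximizing law from Lemma A.1(i), and use $\kappa_i\le\kappa_i^*$. This gives

$$
\frac{\mathcal R[\pi]}\beta\le b+\sum_i\int_0^1\log\kappa_i^*(v)\,dv-\mathrm{KL}[\pi\mid\bar\pi]. \tag{5}
$$

Averaging (4) under $P$ instead, Lemma A.1(i) gives

$$
\frac{\mathcal R[\bar\pi]}\beta\ge b+\sum_i\mathbb E_P\log\kappa_i(U_i\mid Y). \tag{6}
$$

The ratio $\kappa_i(v\mid y')/\kappa_i(v\mid y)$ is proportional to $\exp(w_if_i(v)(r_i(y')-r_i(y))/\beta)$, so it is monotone in $v$. Under $P$, the variable $U_i$ is uniform and has conditional density $\kappa_i(\cdot\mid Y)$. Lemma A.3 therefore yields

$$
\mathbb E_P\log\kappa_i(U_i\mid Y)\ge\int_0^1\log\kappa_i^*(v)\,dv-\log(2e).
$$

Combining this with (6), and with (5) at $\pi=\pi^*$, we get

$$
\frac{\mathcal R^*-\mathcal R[\bar\pi]}\beta+\mathrm{KL}[\pi^*\mid\bar\pi]\le m\log(2e).
$$

This proves the first bound, and Lemma A.2 gives the second. ∎

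### B.2 Proof of Proposition 3.3

First let $m=1$, $w_1=1$, $\mathcal Y=\{0,1,2,3\}$ and $r(y)=\beta y$. Since $\log6<2\le N$, there are $0<C_0<C_1<C_2<1$ with

$$
\big(NC_0^{N-1},\,NC_1^{N-1},\,NC_2^{N-1}\big)=(\log2,\,\log5,\,\log6).
$$

Let $p$ be the policy with these cumulative probabilities. Define $\pi_{\rm ref}$ by $p/\pi_{\rm ref}\propto(1,2,10,60)$. Since $dR[p](y+1)-dR[p](y)=\beta NC_y^{N-1}$, Lemma A.2 shows that $\pi^*=p$.

For a policy $\pi$, let $d_0,d_1,d_2$ be the successive differences of $\pi/\pi_{\rm ref}$. For a lottery policy,

$$d_j=\mathbb E_{\lambda\sim\gamma}\big[e^{j\lambda}(e^\lambda-1)e^{-\Lambda(\lambda)/\beta}\big],$$

so $d_1^2\le d_0d_2$ by Cauchy–Schwarz. For $p$, the differences are proportional to $(1,8,50)$, which violates this inequality.

The policies satisfying the inequality form a compact set that excludes $p$. Hence $\mathrm{KL}[\pi_\gamma\mid p]\ge\delta_N>0$ for all $\gamma$. Neither that set nor $p$ depends on $\beta$.

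For general $m$, take the $m$-fold product of the response set and reference policy, with $r_i(y)=\beta y_i$ and $w_i=1$. By Lemma A.2, $\pi^*=p^{\otimes m}$. Each $\pi_\lambda$ is a product, so each marginal of $\pi_\gamma$ is a one-reward lottery policy. Divergence from a product measure is at least the sum of the marginal divergences. Thus $\mathrm{KL}[\pi_\gamma\mid\pi^*]\ge m\delta_N$, and Lemma A.2 finishes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $T=\int_0^1\Lambda(\lambda^\circ(v))\,dv$. Apply Lemma A.1(ii) with $U=(1-V,V)$. It shows that $\mathcal R[\pi^\circ]\ge T$ and that Algorithm 1 has value at least $T-\varepsilon$. For (a) and (c), it therefore suffices to bound $\mathcal R^*-T$.

**Part (a).** The function $t\mapsto\Lambda(1,t)$ is convex and piecewise affine on $[0,\infty)$. By homogeneity and continuity, $\Lambda$ is a linear function plus a finite sum of terms $b_j(\lambda_2-t_j\lambda_1)_+$ with $b_j,t_j>0$. Each term is submodular. Lemma A.4 and (3) now give $\mathcal R^*=T$.

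**Part (b).** Order the responses by $r_2-r_1$. By assumption, $r_2$ is nondecreasing and $r_1$ is nonincreasing in this order. For any $\pi$, let $Y$ be its $V$-quantile in this order. Then $r_1(Y)=Q_1[\pi](1-V)$ and $r_2(Y)=Q_2[\pi](V)$ almost surely, so $R[\pi]=\mathbb E\langle\lambda^\circ(V),r(Y)\rangle$.

Define the densities $\kappa(v\mid y)=\pi_{\lambda^\circ(v)}(y)/\pi^\circ(y)$. They satisfy

$$
\langle\lambda^\circ(v),r(y)\rangle=\Lambda(\lambda^\circ(v))+\beta\log\kappa(v\mid y)+\beta\log\frac{\pi^\circ(y)}{\pi_{\rm ref}(y)} .
$$

Averaging under the quantile coupling for $\pi^*$ gives

$$\mathcal R^*\le T+\beta\int_0^1\log\kappa^*(v)\,dv.$$

Averaging with $Y\sim\pi_{\lambda^\circ(V)}$ gives

$$\mathcal R[\pi^\circ]\ge T+\beta\,\mathbb E\log\kappa(V\mid Y).$$

If $y'$ follows $y$ in the order, then $\langle\lambda^\circ(v),r(y')-r(y)\rangle$ is nondecreasing in $v$. So Lemma A.3 applies, and the two right-hand sides differ by at most $\beta\log(2e)$.

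**Part (c).** Take a maximizing law of $(U,Y)$ for $\pi^*$ in Lemma A.1(i). Put

$$
W=\lambda(U),\qquad J_i=\lfloor W_ir_{\max}/\beta\rfloor,\qquad \bar W=\mathbb E[W\mid J].
$$

Given $J$, the weight $W_i$ lies in an interval of length $\beta/r_{\max}$. Hence $\mathrm{Cov}(W_i,r_i(Y)\mid J)\le\beta/4$. Write $P_{Y\mid J}$ for the conditional law of $Y$ and $H$ for entropy. Then

$$
\begin{aligned}
R[\pi^*]&\le\mathbb E\langle\bar W,r(Y)\rangle+\beta/2\\
&\le\mathbb E\Lambda(\bar W)+\beta\,\mathbb E\,\mathrm{KL}[P_{Y\mid J}\mid\pi_{\rm ref}]+\beta/2\\
&\le\mathbb E\Lambda(W)+\beta\,\mathrm{KL}[\pi^*\mid\pi_{\rm ref}]+\beta H(J_1)+\beta H(J_2)+\beta/2 .
\end{aligned}
$$

The second line uses the definition of $\Lambda$. The third uses Jensen's inequality and the mutual information bound $I(J;Y)\le H(J_1)+H(J_2)$.

The geometric law maximizes entropy on the nonnegative integers at a given mean. Since $\mathbb EW_i=w_i$, this gives

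$$H(J_i)\le1+\log(1+\mathbb EJ_i)\le1+\log(1+w_ir_{\max}/\beta).$$

Finally, $\partial_1\partial_2\Lambda=\mathrm{Cov}_{\pi_\lambda}(r_1,r_2)/\beta\le0$. So $\Lambda$ is submodular, and $\mathbb E\Lambda(W)\le T$ by Lemma A.4. ∎

### C.2 Proof of Proposition 4.2

Sufficiency is Theorem 4.1(a). For necessity, let the prompt $s$ be uniform on $(0,1)$, with two responses whose reward vectors are $(s,0)$ and $(0,1-s)$. If the first has probability $p$, the objective is

$$
w_1s\big(1-(1-p)^N\big)+w_2(1-s)\big(1-p^N\big). \tag{7}
$$

This is strictly concave in $p$. By Theorem 4.1(a), its unique maximizer is $\Pr(\theta^\circ<s)$. Any lottery gives $p=\Pr(\theta<s)$ for all but countably many $s$. Optimality therefore forces the two distribution functions to agree almost everywhere, so the laws coincide. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

If $m=1$ or $N=1$, the fixed weights $(1,\dots,1)$ are optimal. The case $m=2$ is Theorem 4.1(a).

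Now let $m\ge3$ and $N\ge2$. A prompt is a uniformly random triple $(i,t,s)$. Here $i\in\{1,2\}$, $t$ is a positive probability vector indexed by $j\ne i$, and $s\in(0,1)$. There are two responses:

- The first has reward $s$ in coordinate $i$ and zero elsewhere.
- The second has reward $(1-s)t_j$ in each coordinate $j\ne i$ and zero in coordinate $i$.

The objective on this prompt is (7) with $w_1=w_2=1$.

Normalize $\lambda$ to lie in the unit simplex, and define the continuous function

$$
\theta_{i,t}(\lambda)=\frac{\langle t,\lambda_{-i}\rangle}{\lambda_i+\langle t,\lambda_{-i}\rangle}.
$$

Unless $s$ is an atom of $\theta_{i,t}$, a lottery chooses the first response with probability $\Pr(\theta_{i,t}<s)$. By dominated convergence, $\mathcal R[\pi_\gamma]$ is weakly continuous in $\gamma$. Its supremum is therefore attained, and it suffices to show that no lottery is optimal.

Suppose that $\gamma$ is optimal. As in Appendix C.2, $\theta_{i,t}$ has the law of $\theta^\circ$ for both $i$ and almost every $t$. That law has no atoms and has mean $1/2$. Hence $\lambda_i>0$ almost surely, and by continuity $\mathbb E\theta_{i,t}=1/2$ for every positive $t$.

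The map $z\mapsto z/(\lambda_i+z)$ is strictly concave. Comparing $t$, $t'$ and their midpoint therefore shows that $\langle t-t',\lambda_{-i}\rangle=0$ almost surely. Using finitely many such pairs, we find that all coordinates of $\lambda_{-i}$ are equal almost surely.

This holds for $i=1$ and $i=2$. Since $m\ge3$, all coordinates of $\lambda$ are equal. Then $\theta_{i,t}=1/2$ almost surely, contradicting the absence of atoms. ∎

### D.2 Proof of Theorem 5.2

For $2\le N\le m$, put

$$
\mu=\frac m{N^2},\quad L=\log N,\quad z=\frac L\mu,\quad D=\log(e+z),\quad\sigma=\mu+\frac LD,
$$

so that $\Psi=N\sigma/m$. We will use two estimates:

$$
\sigma\ge\frac13,\qquad\frac\sigma\mu\ge\sqrt{\frac{e+z}e}. \tag{8}
$$

The first holds because $e+z\le e+N\log N\le N^3$. For the second, $D\le\sqrt{e+z}$ gives

$$\frac\sigma\mu=1+\frac zD\ge1+\sqrt{e+z}-\sqrt e\ge\sqrt{\frac{e+z}e}.$$

**Lower bound.** Fix a prompt. Choose $y_1,\dots,y_N$ to maximize $S=\sum_i\max_jr_i(y_j)$, so that $\mathcal R^*\le S$. Assign each reward $i$ to one best $y_j$, and let $v_i$ be its value there. With $k=\lceil m/N\rceil$, split the resulting groups into at most $2N$ pieces of size at most $k$.

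Let $W_i=NU_i^{N-1}$ be independent. By Lemma A.1(ii), this lottery has value at least

$$
\mathbb E\Lambda(W)\ge\mathbb E\max_{\text{pieces }A}\sum_{i\in A}W_iv_i .
$$

Arrange the pieces as rows of a $2N\times k$ array, padding with zero values and further independent weights. The right-hand side is convex in the array of values. It is also invariant under permuting rows and permuting entries within any row. So it does not increase when every entry is replaced by the average $S/(2Nk)$.

Next, $W_i\ge(N/e)\mathbf 1\{U_i\ge1-1/N\}$ and $k\le2m/N$. The value is therefore at least

$$
\frac{SN}{4em}\,\mathbb EX, \tag{9}
$$

where $X$ is the maximum of $2N$ independent $\mathrm{Bin}(k,1/N)$ variables.

Clearly $\mathbb EX\ge k/N\ge\mu$. We claim that also $\mathbb EX\ge L/(5D)$. Let $t=\lfloor L/(2D)\rfloor$.

If $t=0$, then $L/D<2$, and the claim follows from $\Pr(X\ge1)\ge1-e^{-2}$.

If $t\ge1$, then $D\le L/2$, so $z<N$ and $k\ge N\mu>L\ge2t$. The $k$ trials of one binomial contain $t$ disjoint batches, each of size at least $k/(2t)$. A batch contains a success with probability at least

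$$
1-e^{-\mu/(2t)}\ge(1+2t/\mu)^{-1}\ge e^{-D}.
$$

Each binomial thus reaches $t$ with probability at least $e^{-tD}\ge1/N$. Hence $\mathbb EX\ge(1-e^{-2})t\ge(1-e^{-2})L/(4D)$, which proves the claim.

It follows that $\mathbb EX\ge\sigma/6$. So (9) is at least $S\Psi/(24e)\ge\mathcal R^*\Psi/66$ on every prompt.

**Upper bound.** Now let $k=\lfloor m/N\rfloor\ge m/(2N)$ and $n=\lceil6\sigma\rceil\le9\sigma$. By (8), $n/(e\mu)\ge6e^{-3/2}e^{D/2}\ge e^{D/2}$. Since $n\ge6L/D$,

$$
(e\mu/n)^n\le e^{-nD/2}\le N^{-3}. \tag{10}
$$

A prompt is a uniformly random tuple $(T_1,\dots,T_N)$ of disjoint $k$-subsets of $\{1,\dots,m\}$. There are two kinds of responses:

- $N$ *specialists*, with reward vectors $\mathbf 1_{T_j}$.
- *Decoys*, with reward vectors $\mathbf 1_A+(2n/k)\mathbf 1$, one for each set $A$ with $|A|\le n$.

Choosing a specialist uniformly shows that $\mathcal R^*\ge(1-1/e)Nk\ge(1-1/e)m/2$.

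Fix $\lambda\ne0$. Sort its coordinates in decreasing order and cut them into consecutive blocks $B_1,B_2,\dots$ of size $k$, where the last may be smaller. There are at most $2N$ blocks. By (10),

$$
\Pr(|T_j\cap B_l|\ge n)\le\binom kn\Big(\frac km\Big)^n\le\Big(\frac{e\mu}n\Big)^n\le N^{-3}.
$$

So with probability at least $1-2/N$ over the prompt, all these intersections have fewer than $n$ elements. For $l\ge2$, every weight in $B_l$ is at most the average weight in $B_{l-1}$. On this event,

$$
\sum_{i\in T_j}\lambda_i\le\sum_{i\in T_j\cap B_1}\lambda_i+\frac nk\|\lambda\|_1\qquad\text{for every }j .
$$

The decoy with $A=T_j\cap B_1$ then scores strictly more than specialist $j$. Hence $\pi_\lambda$ outputs no specialist.

Now average over any prompt-independent lottery. The expected number of specialists among $N$ samples is at most $2$, and each contributes at most $k$ to the objective. The decoys together contribute at most $2nm/k+Nn\le5Nn$. Since $k\le N\mu\le N\sigma$,

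$$
\frac{\mathcal R[\pi_\gamma]}{\mathcal R^*}\le\frac{5Nn+2k}{(1-1/e)m/2}\le\frac{47N\sigma}{(1-1/e)m/2}\le150\,\Psi .
$$

**Large $N$.** Let $\lambda$ be a uniformly random coordinate vector. Each reward then attains its maximum on one of the $N$ samples with probability at least $1-(1-1/m)^N\ge1-e^{-N/m}$.

**The worst budget.** Let $m\ge2$. For $N=\lceil\sqrt{m/\log m}\rceil$, which lies in $[2,m]$,

$$\Psi\le\frac1N+\frac{N\log m}m\le3\sqrt{\frac{\log m}m}.$$

Conversely, for every $2\le N\le m$, the definition of $\Psi$ and (8) give

$$\Psi\ge\max\Big\{\frac1N,\sqrt{\frac{\log N}{em}}\Big\}.$$

Use the first term when $N\le m^{1/4}$ and the second otherwise. This gives $\Psi\ge\sqrt{\log m/(4em)}$. For $N=1$ and $N>m$, the efficiency is at least $1-1/e$, which completes the proof. ∎
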